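\documentclass{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\open}{\textit{OPEN}}

\title{\LARGE\bf A Short Correctness Proof for MAMS-A*\\ with Reopening and Superadditive Cell Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lim and Tsiotras that multi-agent multi-scale A* (MAMS-A*), with admissible heuristics, terminates with an optimal path in the merged graph of its agents. The statement needs two provisos: a closed vertex is reopened when its cost-to-come improves, and a coarse cell costs at least as much as its fine cells together. The second holds for the averaged risk costs of the original experiments, and we show by examples that the statement is false if either is dropped. The search is analyzed by one induction along an optimal path, which uses no geometry. A single lemma then shows that the path found lies in the merged graph.
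\end{abstract}

\section{Introduction}

A team of robots usually knows more about its surroundings than any of its members, since each robot sees its own neighborhood in detail and the rest only in outline. The team would like to plan as well as if all of its maps had been combined, without the expense of combining them.

Hart, Nilsson and Raphael~\cite{Hart} proved the optimality of A* by showing that, until termination, an optimal path always has an open vertex with the correct cost-to-come. Nissim and Brafman~\cite{Nissim} carried this invariant over to distributed agents, where the vertex may also be inside an undelivered message. Both algorithms reopen closed vertices, and Kishimoto et al.~\cite{Kishimoto} noted that a parallel search may have to do so even with a consistent heuristic. Label-correcting methods are analyzed in a different way, by counting label reductions and then following a shortest path; see Bertsekas~\cite[Section~2.3]{Bertsekas}.

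In the multi-resolution setting, Hauer et al.~\cite{Hauer,Hauer2} planned on dyadic partitions that become coarser with the distance from the agent. Larsson et al.~\cite{Larsson} designed a cost for tree abstractions under which refinement does not increase the optimal cost. Lim and Tsiotras~\cite{Lim} combined \cite{Nissim} and \cite{Hauer} into MAMS-A*, and their Theorem~1 asserts its termination and optimality in the merged graph. Their proof, the only one known to us, consists of a tiling lemma, a version of the invariant of \cite{Nissim}, a corollary to each, and a contradiction in three cases. One of the cases argues that the connectivity lost by deleting coarse vertices is eventually restored.

In this paper, we adapt the label-correcting argument of \cite{Bertsekas} instead. The observation that makes it work is that each vertex of the merged graph belongs to some agent from the start and is never deleted. It suffices to follow an optimal path from one such agent to the next, so we need neither an invariant on open lists and messages in transit nor the restoration of connectivity. For arbitrary positive cell costs, this shows that a goal is reached at no more than the optimal cost, which is the inequality argued in \cite{Lim}. We also prove that the resulting path avoids coarse cells when the costs are superadditive, a step that is absent from that proof.

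Read literally, the theorem of \cite{Lim} is false, because the listing does not reopen vertices during an expansion and the model permits arbitrarily expensive fine cells inside a cheap coarse one. Section~\ref{s:examples} gives a counterexample for each point. Section~\ref{s:algorithm} states the algorithm that we analyze, including its initialization. It accepts a message only if the message improves a label. Section~\ref{s:discussion} obtains the same optimality result for the acceptance rule printed in \cite{Lim}, provided that each sender's messages arrive in order.

\section{Problem Formulation}

\subsection{Abstract Graphs and the Merged Graph}

The world is a cube in $\mathbb{R}^d$, subdivided by a finite dyadic tree $\T$ whose nodes we identify with closed cubes. Two non-overlapping cubes are \emph{neighbors} if they share more than one point. We take $d\ge2$, since there are no neighbors when $d=1$.

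Each of finitely many agents $\varphi_i$, $i\in\I$, chooses a subtree $\T_i$ that contains the root and either all or none of the children of each of its nodes. The leaves of $\T_i$ form the initial vertex set $\V_i$ of the agent, and we call $\varphi_i$ an \emph{owner} of these vertices. In every graph below, the edges join all pairs of neighbors.

A vertex of $\V_\I=\bigcup_i\V_i$ is \emph{fine} if it contains no other vertex of $\V_\I$, and \emph{coarse} otherwise. The \emph{merged graph} $\G_\Phi$ is the graph on the set $\V_\Phi$ of fine vertices. The tree $\T_\Phi=\bigcup_i\T_i$ again contains all or none of the children of each of its nodes, and its leaves are exactly the fine vertices. Hence every vertex of $\V_\I$ is tiled by the fine vertices inside it.

\subsection{Costs}

Entering a cube $v$ of side $2^k$ costs
\begin{equation}\label{e:cost}
c(v)=2^{dk}\bigl(\lambda_1V(v)+\lambda_2\bigr)>0,
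\end{equation}
where $V\ge0$ and $\lambda_1,\lambda_2\in(0,1]$. We call the costs \emph{superadditive} if
\begin{equation}\label{e:super}
c(u)\ \ge\sum_{w\in\V_\Phi,\ w\subseteq u}c(w)\qquad\text{for all }u\in\V_\I .
\end{equation}
Suppose that $V(u)$ is the average over $u$ of a risk or occupancy function $r$, as in \cite{Hauer2} and in the experiments of \cite{Lim}. Then $c(u)=\int_u(\lambda_1r+\lambda_2)$, so \eqref{e:super} holds with equality.

\subsection{Path-Planning Problem}

Let $s$ and $t$ be the initial and goal vertices of $\G_\Phi$. Any vertex that contains $t$ is called a \emph{goal vertex}. A \emph{walk} is a finite sequence in $\V_\I$ whose consecutive members are neighbors. The cost of a walk, or of a set of vertices, is the sum of $c$ over its members. Thus we charge for the first cell as well, which adds the same constant $c(s)$ to every solution in $\G_\Phi$.

For a fine vertex $v$, let $g_\Phi(v)$ be the least cost of a path from $s$ to $v$ in $\G_\Phi$. Let $h_\Phi(v)$ be the least cost of a path from $v$ to $t$ in $\G_\Phi$, not counting $v$, and put $C^*=g_\Phi(t)$. The heuristics $h_i\ge0$ are \emph{admissible} if $h_i\le h_\Phi$ on $\V_\Phi$. They need not be consistent.

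\section{The MAMS-A* Algorithm}\label{s:algorithm}

Agent $\varphi_i$ keeps a graph, initially on $\V_i$, an \open{} list, and \emph{labels} $g_i(v)$, initially infinite. It uses three procedures.

\begin{description}
\item[\textsf{Offer}$(v,\gamma)$.] If $\gamma<g_i(v)$, accept the offer: set $g_i(v)\gets\gamma$, put $v$ in \open, and become active.

\item[\textsf{ProcessMessage}$\langle v,\gamma,\eta\rangle$.] If $v$ strictly contains a vertex of the current graph, discard the message. Otherwise, delete from the graph and from \open{} any vertex that strictly contains $v$, add $v$ to the graph if it is absent, and call \textsf{Offer}$(v,\gamma)$. If the offer is accepted, set $h_i(v)\gets\max(h_i(v),\eta)$.

\item[\textsf{Expand}$(v)$.] Remove $v$ from \open{} and broadcast $\langle v,g_i(v),h_i(v)\rangle$. If $v$ is a goal vertex, become inactive. Otherwise, call \textsf{Offer}$(v',g_i(v)+c(v'))$ for each neighbor $v'$ of $v$ in the current graph.
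\end{description}

The agent begins with \textsf{Offer}$(s_i,c(s_i))$, where $s_i$ is the vertex of $\V_i$ that contains $s$. In each iteration it processes the messages that have arrived. If it is then active, it expands a vertex of \open{} that minimizes $f_i=g_i+h_i$, or becomes inactive if \open{} is empty. Every agent keeps iterating, and every broadcast eventually reaches every other agent, with arbitrary delays and in any order. The run terminates when all agents are inactive and no message is pending. Iterations in which an inactive agent finds no message are not counted.

The listing in \cite{Lim} gives no initialization. The proof there uses an initial vertex common to all agents with label zero, and in that case our initialization only shifts all labels by $c(s)$. Apart from these conventions, we depart from the listing in two places. First, \textsf{Expand} does not skip closed neighbors, which is necessary (Section~\ref{s:examples}). Second, messages are accepted by the rule of \cite{Nissim}; the printed rule is treated in Section~\ref{s:discussion}.

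Three facts are immediate from the procedures.
\begin{enumerate}
\item[(F1)] A fine vertex is never deleted, and a message about it is never discarded.
\item[(F2)] Admissible heuristics remain admissible, since they change only by taking maxima.
\item[(F3)] Each finite label at $v$ is the cost of a walk from some $s_j$ to $v$, since an expansion extends such a walk and a message copies one.
\end{enumerate}
We regard this walk, which is what predecessor links record, as part of the label. The solution of an agent is the walk of the final label at its goal vertex.

\section{Analysis}

We use one lemma, which says that a walk through a coarse cell can always be improved. It is related to the monotonicity under refinement in \cite{Larsson}, and it is needed only for the last part of the theorem.

\begin{lemma}\label{l:refine}
Suppose that the costs are superadditive. Let $Q$ be a walk whose first vertex contains $s$ and whose last vertex contains the fine vertex $v$. Then $c(Q)\ge g_\Phi(v)$, with equality only if $Q$ is an optimal path from $s$ to $v$ in $\G_\Phi$.
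\end{lemma}

\begin{proof}
Let $U$ be the set of fine vertices inside the cubes of $Q$. The region covered by $Q$ stays connected when finitely many points are removed, because $d\ge2$ and consecutive cubes share a segment. Hence $U$ is connected in $\G_\Phi$: a splitting of $U$ with no edge across it would cover this region by two closed sets that meet in only finitely many points. Let $P$ be a path from $s$ to $v$ within $U$ with the fewest vertices. By \eqref{e:super},
\[
g_\Phi(v)\le c(P)\le c(U)\le c(Q).
\]
If $Q$ has a coarse vertex, then $U$ contains $2^d$ sibling leaves of $\T_\Phi$, four of which form a cycle. Since $P$ has no chord, it omits one of the four, and so $c(P)<c(U)$. Thus equality forces $Q$ to lie in $\G_\Phi$, where it is a least-cost walk from $s$ to $v$ and hence an optimal path.
\end{proof}

\begin{theorem}\label{t:main}
Let the heuristics be admissible, and consider any run of the algorithm of Section~\ref{s:algorithm}.
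\begin{enumerate}
\item[(a)] The run terminates after finitely many iterations.
\item[(b)] If $\G_\Phi$ has a path from $s$ to $t$, then some agent expands a goal vertex with label at most $C^*$.
\item[(c)] If, in addition, the costs are superadditive, then the solution of every agent is an optimal path from $s$ to $t$ in $\G_\Phi$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each insertion into an \open{} list strictly lowers one of finitely many labels. Labels are costs of walks, and only finitely many walks cost less than a given bound. So there are finitely many insertions, expansions and messages. After the last of these, any agent that is still active finds \open{} empty and stops.

(b) Suppose not. Fix an optimal path $(s=v_0,\dots,v_m=t)$ in $\G_\Phi$, and call a label at $v_k$ \emph{low} if it is at most $g_\Phi(v_k)$. Then
\begin{equation}\tag{$*$}
\text{an agent that acquires a low label at $v_k$ expands $v_k$ with a low label.}
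\end{equation}
Indeed, at that moment the agent is active and $v_k$ is in \open, with $f_i(v_k)\le g_\Phi(v_k)+h_\Phi(v_k)=C^*$ from then on. While $v_k$ remains in \open, every vertex that the agent expands has label at most $C^*$, and so is not a goal vertex. The agent therefore cannot stop before it expands $v_k$, and by (a) it does stop.

We show by induction on $k$ that some agent expands $v_k$ with a low label. An owner of $v_0$ does so by $(*)$. Suppose that some agent does so for $v_k$, where $k<m$, and let $\varphi_j$ be an owner of $v_{k+1}$. As the sender or a recipient of the broadcast, $\varphi_j$ has a low label at $v_k$ at some time, so by $(*)$ it expands $v_k$ with a low label. By (F1), $v_{k+1}$ is in its graph throughout the run, so this expansion leaves it with a low label at $v_{k+1}$. Now $(*)$ completes the step. The case $k=m$ contradicts our supposition.

(c) By Lemma~\ref{l:refine}, the walk of the label in (b) lies in $\G_\Phi$, so the expanded vertex is $t$. Its broadcast leaves every agent with a label at most $C^*$ at $t$. By Lemma~\ref{l:refine} again, the walk of any such label is an optimal path in $\G_\Phi$.
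\end{proof}

Every vertex of a path in (c) is fine and has been broadcast. Consequently, the path lies in the final graph of every agent.

\section{Discussion}\label{s:discussion}

The listing in \cite{Lim} uses a different test for messages, whose effects are not considered in the proof given there. After the graph has been updated, the offer in a message $\langle v,\gamma,\eta\rangle$ is accepted exactly when
\begin{enumerate}
\item[(i)] the recipient has not yet expanded $v$, or $\gamma<g_i(v)$; and
\item[(ii)] the predecessor of $v$ on the walk of $\gamma$, if there is one, is in the recipient's graph.
\end{enumerate}
A good label can now be refused, or overwritten by a worse one. For readers who wish to keep this rule, we check that neither does harm when the channels preserve order.

\begin{proposition}\label{p:printed}
Assume the hypotheses of Theorem~\ref{t:main}(c), and suppose that the messages of each sender are processed in the order sent. Then the conclusions of Theorem~\ref{t:main} also hold when messages are accepted according to (i) and (ii).
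\end{proposition}

\begin{proof}
Facts (F1)--(F3) are unchanged. Once an agent has expanded $v$, its label at $v$ can only decrease, and $v$ is reopened only by a decrease. So the run terminates as before. Say that an agent \emph{settles} a fine vertex $v$ if it expands $v$ with label $g_\Phi(v)$. By Lemma~\ref{l:refine}, it then keeps this label and sends no further message about $v$, and it suffices to show that all agents settle $t$.

Let $v=v_k$ lie on a fixed optimal path, and assume that either $v=t$ or no agent settles $t$. An agent whose final label at $v$ is $g_\Phi(v)$ must settle $v$. Otherwise, as in $(*)$, it stops by expanding a goal vertex other than $v$ with label at most $C^*$. By Lemma~\ref{l:refine} it then settles $t\ne v$, contrary to the assumption.

Let $N$ be the set of agents that do not settle $v$. If $N\neq\emptyset$, let $\varphi_b$ be the first member of $N$ to expand $v$. If no member does, take any member, choosing an owner of $v$ when possible. By (i), no message from $N$ ever raises $g_b(v)$.

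\emph{If $k=0$, or if all agents settle $v_{k-1}$, then some agent settles $v$.} Otherwise $N$ contains all agents. Then $\varphi_b$ owns $v$, since the first agent to expand $v$ cannot have learned of it from a message. So $g_b(v)=g_\Phi(v)$ holds initially, or once $\varphi_b$ settles $v_{k-1}$. This label is never raised, and so $\varphi_b$ settles $v$, a contradiction.

\emph{If some agent settles $v$, then all do.} Otherwise, consider the last message about $v$ from outside $N$ that $\varphi_b$ processes. Since order is preserved, it carries the label $g_\Phi(v)$, so its walk lies in $\G_\Phi$. If $v$ has a predecessor $u$ on this walk, then the agent that extended the walk from $u$ to $v$ broadcast $u$, and later broadcast $v$ with label $g_\Phi(v)$. That agent is outside $N$, so $\varphi_b$ has already processed its message about $u$, and (ii) holds by (F1). Hence $g_b(v)=g_\Phi(v)$ from this point on, and $\varphi_b$ settles $v$, a contradiction.

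If no agent settled $t$, these two statements would show by induction on $k$ that all agents do. So some agent settles $t$, and the second statement with $v=t$ finishes the proof.
\end{proof}

\section{Numerical Examples}\label{s:examples}

Two small instances show that neither reopening nor the assumption \eqref{e:super} can simply be dropped. Both apply to either rule for accepting messages.

Let the world be $[0,4]^2$. The tree $\T$ splits it into quadrants, and splits the two right quadrants into unit squares. Let $s$, $a$ and $b$ be the lower left, upper left and lower right quadrants, and let
\[
x=[2,3]^2,\qquad y=[3,4]\times[2,3],\qquad z=[2,3]\times[3,4],\qquad t=[3,4]^2 .
\]
In \cite{Lim}, an agent at $p_i$ leaves a node with center $p$ and side $2^k$ undivided when $\|p-p_i\|_2-\sqrt d>\alpha2^k$. With $\alpha=1/2$, an agent $\varphi_1$ at $(1,3)$ has $\V_1=\{s,a,b,x,y,z,t\}$, while an agent $\varphi_2$ at $(3,1)$ also splits $b$. We use the following costs, all of which have the form \eqref{e:cost} with $\lambda_1=\lambda_2=1$.
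\[
\begin{array}{c|cccccccc}
v & s & a & b & x & y & z & t & \text{each unit square in } b\\ \hline
c(v) & 4 & 4\text{ or }12 & 8 & 1 & 1 & 100 & 10 & 100
\end{array}
\]

\paragraph{Without reopening.}
Let $\varphi_1$ search alone, so that \eqref{e:super} holds trivially, and let $c(a)=4$. The optimal path is $(s,a,x,y,t)$, of cost $20$. The heuristic that equals $12$ at $a$ and zero elsewhere is admissible. The agent expands $s$ and $b$, then $x$ and $y$ with label $13$, and only then $a$. If closed neighbors are skipped, the label at $x$ is not corrected, and the agent returns $(s,b,y,t)$, of cost $23$.

\paragraph{Without superadditivity.}
Let both agents search, with reopening and zero heuristics, and let $c(a)=12$. Now $b$ is coarse and $C^*=28$. Suppose that $\varphi_1$ reaches $t$ before $\varphi_2$ takes a step. It broadcasts $t$ with label $23$ and walk $(s,b,y,t)$, and $\varphi_2$ accepts. No walk from $s$ to $t$ is cheaper, so both agents end with this one, which is not a path of $\G_\Phi$.

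\section{Conclusion}

For MAMS-A* with reopening and admissible heuristics, termination and the upper bound on the cost follow from counting label reductions and passing along an optimal path from owner to owner. The geometry of the partitions is needed only to exclude coarse cells from the result. With superadditive costs, and in particular with averaged risk, every agent ends with an optimal path in the merged graph.

\begin{thebibliography}{9}

\bibitem{Hart}
P.~E. Hart, N.~J. Nilsson, and B.~Raphael, ``A formal basis for the heuristic determination of minimum cost paths,'' \emph{IEEE Transactions on Systems Science and Cybernetics}, vol.~4, no.~2, pp.~100--107, 1968.

\bibitem{Nissim}
R.~Nissim and R.~Brafman, ``Distributed heuristic forward search for multi-agent planning,'' \emph{Journal of Artificial Intelligence Research}, vol.~51, pp.~293--332, 2014.

\bibitem{Kishimoto}
A.~Kishimoto, A.~Fukunaga, and A.~Botea, ``Evaluation of a simple, scalable, parallel best-first search strategy,'' arXiv:1201.3204, 2012.

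\bibitem{Bertsekas}
D.~P. Bertsekas, \emph{Dynamic Programming and Optimal Control}, vol.~I, 3rd ed. Athena Scientific, 2005.

\bibitem{Hauer}
F.~Hauer, A.~Kundu, J.~M. Rehg, and P.~Tsiotras, ``Multi-scale perception and path planning on probabilistic obstacle maps,'' in \emph{IEEE International Conference on Robotics and Automation}, 2015, pp.~4210--4215.

\bibitem{Hauer2}
F.~Hauer and P.~Tsiotras, ``Reduced complexity multi-scale path-planning on probabilistic maps,'' arXiv:1602.04800, 2016.

\bibitem{Larsson}
D.~T. Larsson, D.~Maity, and P.~Tsiotras, ``Information-theoretic abstractions for planning in agents with computational constraints,'' arXiv:2005.09611, 2020.

\bibitem{Lim}
J.~Lim and P.~Tsiotras, ``MAMS-A*: Multi-agent multi-scale A*,'' in \emph{IEEE International Conference on Robotics and Automation}, 2020. We refer to the version arXiv:1910.03640.

\end{thebibliography}

\end{document}
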